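\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sk}{\mathcal{S}_{\kappa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\begin{document}

\title{\textbf{On the limits of tests for composite hypotheses under pairwise likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise likelihood is often recommended because only the bivariate margins of the model have to be correct. In this paper we determine what this robustness costs. We consider hypotheses on a well-conditioned covariance matrix in any dimension $m$, with normal bivariate margins and an otherwise unknown joint distribution, and we obtain the sample size of the best test up to logarithmic factors. If power is required only at the normal distribution, $n$ observations can exploit only the $n$ leading eigenvalues of a change in the correlations. If power is required for every joint distribution, only one row of that change counts, and a pairwise likelihood ratio test is minimax up to these factors. Normal trivariate margins alter neither answer, while margins of order four restore the rate of the full likelihood. Under short-range dependence the smallest detectable change in correlation has exact order $1/(n\log m)$ when $n\leq m^{1-\eta}$, instead of $1/\sqrt{nm}$, and full efficiency is attainable when $n/(m\log^{2}m)\rightarrow\infty$.
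\end{abstract}

\noindent\underline{\textbf{AMS Subject Classification}}\textbf{:} 62H15, 62F35, 62C20, 60E05.

\section{Introduction\label{Sec1}}

The likelihood ratio test requires a complete description of the joint distribution of the data. For a long vector of dependent measurements such a description is hard to compute with and harder to verify. Composite likelihoods, which go back to Besag (1974) and Lindsay (1988), replace it by a product of low-dimensional densities, most often those of the pairs of coordinates. Varin et al. (2011) survey the subject. Pace et al. (2011) study adjustments of the composite likelihood ratio statistic. Mart\'{\i}n et al. (2016) propose $\phi$-divergence statistics for simple and composite null hypotheses, together with approximations to their power and to the sample size needed for a given power.

One of the main arguments for these methods is robustness. The pairwise score is unbiased whenever the bivariate margins are correct, and its variance can be estimated from the replications; see Xu and Reid (2011). This argument lets the number $n$ of replications grow with the dimension $m$ fixed. In applications $m$ may exceed one thousand (Huser et al., 2022), and much of the claimed precision comes from pooling over the coordinates, a situation examined by Cox and Reid (2004). The variance of the score depends on margins of order four, about which the pairwise model says nothing. The same is therefore true of the power and sample size approximations. It is natural to ask how many observations are needed by the best test, of any kind, that really assumes only the pairwise model.

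The existing theory does not provide this number. For two known margins, Bickel et al. (1991) obtain the semiparametric efficiency bound as $n\rightarrow\infty$. Le Cam (1973) and, in full generality, Larsson et al. (2026) reduce testing problems to distances between sets of distributions, which then have to be evaluated. Nguyen (2020) gives composite likelihood tests that are valid in finite samples. Berrett and Samworth (2023) treat the different problem of testing whether given margins are compatible. Impossibility results in the line of Bahadur and Savage (1956) are known for means under unrestricted dependence in large clusters (Kojevnikov and Song, 2023), but there the bivariate margins are free. Closest in technique are Alon et al. (2003) and O'Donnell and Zhao (2018). They make a vector of random signs exactly $k$-wise independent by mixing in a small amount of another distribution, at a cost bounded by entrywise norms of its low-order moments. We borrow this idea. We need, however, a cost that depends on the spectrum, and we have to match whole normal densities.

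This paper answers the question for normal margins, in every dimension and for every convex null hypothesis on a well-conditioned covariance matrix. Suppose that the two hypotheses differ by a matrix $\Delta$ of correlations. The full likelihood needs about $1/\Vert\Delta\Vert_{F}^{2}$ observations. Our main result, Theorem \ref{Main}, shows that under the pairwise model $\Vert\Delta\Vert_{F}^{2}$ has to be replaced, up to logarithmic factors, by
\begin{equation*}
\min_{R:\ R_{ii}=0}\left\{\Vert\Delta-R\Vert_{F}^{2}+\lambda_{\max}(R)\right\}\qquad\text{or by}\qquad\max_{i}\sum_{j}\Delta_{ij}^{2}.
\end{equation*}
The first expression applies when power is required only at the normal distribution. The second applies when it is required at every distribution with the alternative margins. Both remain correct if all trivariate margins are specified, and the loss disappears exactly at order four. In particular, under short-range dependence, the robustness of pairwise likelihood and the precision attributed to it are compatible only when $n$ is at least of the order of $m$, apart from logarithms. No recalibration or choice of divergence can change this.

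Section \ref{Sec2} fixes the notation. Section \ref{Sec3} treats a simple null hypothesis under short-range dependence, where the exact rate is obtained. The lower bounds rest on a construction of distributions with prescribed normal margins, stated in Section \ref{Sec4}. Composite null hypotheses are studied in Section \ref{Sec5}. Section \ref{Sec6} contains examples and Section \ref{Sec7} some conclusions. The two longer proofs are deferred to the Appendix.

\section{Pairwise likelihood and valid tests\label{Sec2}}

Let $y^{(1)},\ldots,y^{(n)}$ be independent replications of a random vector $Y=(Y_{1},\ldots,Y_{m})^{T}$, $m\geq3$. The pairwise composite density with weights $w_{ij}\geq0$ is
\begin{equation*}
\mathcal{CL}(\mu,\Sigma,y)=\prod_{i<j}f_{ij}^{w_{ij}}(y_{i},y_{j};\mu,\Sigma),
\end{equation*}
where $f_{ij}$ is a bivariate margin of $\N(\mu,\Sigma)$. We denote by $\F_{k}(\mu,\Sigma)$ the set of all distributions on $\mathbb{R}^{m}$ whose margins of dimension at most $k$ coincide with those of $\N(\mu,\Sigma)$, and we write $\F_{k}(\Sigma)$ when $\mu=0$. Thus $\F_{2}(\mu,\Sigma)$ consists of the distributions for which every $f_{ij}$ is correct. If two independent vectors have distributions in $\F_{k}(\Sigma)$ and $\F_{k}(\Sigma')$, their sum has a distribution in $\F_{k}(\Sigma+\Sigma')$.

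Fix $\alpha,\beta\in(0,1/2)$. A test is called \emph{$k$-valid} if it rejects with probability at most $\alpha$ under every distribution in $\F_{k}(\mu,\Sigma)$, for every $(\mu,\Sigma)$ in the null hypothesis. The test may use the data in any way.

We write $|b|$ for the Euclidean norm of a vector. For symmetric matrices, $\Vert A\Vert$ is the operator norm, $\Vert A\Vert_{F}$ is the Frobenius norm, $\langle A,B\rangle=\tr(AB)$, and $A\succeq B$ means that $A-B$ is non-negative definite. The matrix $A^{0}$ is $A$ with its diagonal set to zero, and $A$ is \emph{hollow} if $A=A^{0}$. The entrywise product is $A\circ B$, with powers $A^{\circ d}$. By Schur's inequalities, $\Vert A\circ B\Vert\leq\Vert A\Vert\Vert B\Vert$, and $\Vert A\circ B\Vert\leq\Vert A\Vert$ if $B$ is a correlation matrix. The hypotheses concern matrices in
\begin{equation*}
\Sk=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\},
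\end{equation*}
where $\kappa\geq3$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$, $\alpha$ and $\beta$ and may change from line to line.

The $\phi$-divergence that we shall use is the Hellinger divergence $h^{2}(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^{2}$, which corresponds to $\phi(x)=(\sqrt{x}-1)^{2}$. It is the square of a metric and is at most $\Vert P-Q\Vert_{1}$. It is subadditive over independent components and does not increase under a common, possibly random, transformation. For any test based on $n$ observations,
\begin{equation}
|\mathrm{Pr}_{P}(\text{reject})-\mathrm{Pr}_{Q}(\text{reject})|\leq\min\{n\Vert P-Q\Vert_{1},\ \sqrt{n}\,h(P,Q)\}.\label{LeCam}
\end{equation}
If $\Sigma,\Sigma'\succeq aI$ with $a>0$, comparison with the symmetrized Kullback-Leibler divergence gives
\begin{equation}
h^{2}(\N(0,\Sigma),\N(0,\Sigma'))\leq\tfrac{1}{2}\langle\Sigma-\Sigma',(\Sigma')^{-1}-\Sigma^{-1}\rangle\leq\frac{\Vert\Sigma-\Sigma'\Vert_{F}^{2}}{2a^{2}}.\label{Gauss}
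\end{equation}

The variance of a general quadratic form is not controlled by the bivariate margins. The following lemma gives two exceptions.

\begin{lemma}
\label{LemVar}If $\Sigma\in\Sk$ and the distribution of $Y$ is in $\F_{2}(\Sigma)$, then for all $b\in\mathbb{R}^{m}$ and all $i$,
\begin{equation*}
\Var\Big(\sum_{j}b_{j}Y_{j}^{2}\Big)\leq2\kappa^{2}|b|^{2},\qquad\E[Y_{i}^{2}(b^{T}Y)^{2}]\leq C|b|^{2}\log m.
\end{equation*}
\end{lemma}

\begin{proof}
The variance involves only bivariate margins, so it equals $2b^{T}(\Sigma\circ\Sigma)b$. For $T>0$ the second expectation is at most
\begin{equation*}
T^{2}\kappa|b|^{2}+|b|^{2}\sum_{j}\E[Y_{i}^{2}Y_{j}^{2}1_{\{|Y_{i}|>T\}}]\leq|b|^{2}\big(\kappa T^{2}+Cme^{-T^{2}/(4\kappa)}\big),
\end{equation*}
by the Cauchy-Schwarz inequality. Take $T^{2}=4\kappa\log m$.
\end{proof}

\section{Hypothesis testing: Simple null hypothesis\label{Sec3}}

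Here the mean is known to be zero, and we test
\begin{equation*}
H_{0}:\Sigma=\Sigma_{0}\quad\text{versus}\quad H_{1}:\Sigma=\Sigma_{1},
\end{equation*}
where $\Sigma_{0},\Sigma_{1}\in\Sk$ are distinct correlation matrices. Put $\Delta=\Sigma_{1}-\Sigma_{0}$ and $\delta=\Vert\Delta\Vert$. We say that the alternative has \emph{short range} if
\begin{equation}
|\Delta_{ij}|\geq\delta/\kappa\quad\text{for at least }m/\kappa\text{ disjoint pairs }\{i,j\}.\label{Short}
\end{equation}
For example, two first-order autoregressive correlation matrices, with parameters in a compact subset of $(-1,1)$, satisfy (\ref{Short}) with $\kappa$ independent of $m$. Under (\ref{Short}) we have $cm\delta^{2}\leq\Vert\Delta\Vert_{F}^{2}\leq m\delta^{2}$, so the full likelihood detects values of $\delta$ of order $1/\sqrt{nm}$.

\begin{theorem}
\label{Sharp}(a) There is $P\in\F_{3}(\Sigma_{0})$ such that, for every $n$ and every test, the rejection probabilities under $P$ and under $\N(0,\Sigma_{1})$ differ by at most $Cn\delta\log(m+1/\delta)$.

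(b) Assume (\ref{Short}) and $n\leq m^{1-\eta}$, with $0<\eta<1$. There is a $2$-valid test with power at least $1-\beta$ at $\N(0,\Sigma_{1})$ whenever $n\delta\log m\geq C_{\eta}$, where $C_{\eta}$ depends only on $\eta$, $\kappa$, $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
Part (a) is proved at the end of Section \ref{Sec4}. For (b), let $e=\{i,j\}$ run over the $K\geq m/\kappa$ pairs in (\ref{Short}). Put $Z_{e}=Y_{i}+\mathrm{sign}(\Delta_{ij})Y_{j}$, let $v_{e}$ be its variance under $H_{0}$, and define
\begin{equation*}
g(Y)=\frac{1}{K}\sum_{e}\exp(uZ_{e}-u^{2}v_{e}/2),\qquad u^{2}=\frac{\eta\log m}{4\kappa+8}.
\end{equation*}
Under every distribution in $\F_{2}(\Sigma_{0})$ we have $\E g=1$. By Markov's inequality, the test that rejects when $\prod_{t=1}^{n}g(y^{(t)})\geq1/\alpha$ is $2$-valid.

Under $\N(0,\Sigma_{1})$ the term indexed by $e$ has mean $a_{e}=\exp(u^{2}|\Delta_{ij}|)\leq\exp(2u^{2})$, so $a=\E g\geq\exp(u^{2}\delta/\kappa)$. Two terms have covariance $a_{e}a_{e'}\{\exp(u^{2}\Gamma_{ee'})-1\}$, where the covariance matrix $\Gamma$ of the $Z_{e}$ satisfies $\Vert\Gamma\Vert\leq2\kappa$. Expanding the exponential and using Schur's inequality, we get
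\begin{equation*}
\Var(g)\leq K^{-1}\exp\{(2\kappa+4)u^{2}\}\leq\kappa m^{\eta/2-1}.
\end{equation*}
Hence $a^{-n}\prod_{t}g(y^{(t)})$ has mean one and variance at most $\exp(\kappa m^{-\eta/2})-1$, which is less than $\beta/4$ for $m\geq m_{0}(\eta,\kappa,\beta)$. With probability at least $1-\beta$ the product then exceeds $\frac{1}{2}\exp(nu^{2}\delta/\kappa)$, and this is at least $1/\alpha$ if $C_{\eta}$ is large. For $m<m_{0}$ the quantity $n\delta\log m$ is bounded, and we take $C_{\eta}$ above its bound.
\end{proof}

\begin{remark}
For $n\leq m^{1-\eta}$, including the case of a single realization, the smallest detectable $\delta$ has exact order $1/(n\log m)$. Part (a) also concerns tests that are not valid. If $n=o(m/\log^{2}m)$, we can choose $\delta$ with $nm\delta^{2}\rightarrow\infty$ and $n\delta\log m\rightarrow0$. Any test whose power at these normal alternatives tends to one has maximal size over $\F_{3}(\Sigma_{0})$ tending to one. This applies to composite likelihood ratio and $\phi$-divergence tests, whether they are calibrated by the model, by the sandwich estimator or by resampling.
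\end{remark}

With slightly more replications than coordinates, robustness costs nothing to first order. Let $B=\Sigma_{0}^{-1}-\Sigma_{1}^{-1}$ and $X=Y^{T}BY-\langle B,\Sigma_{0}\rangle$, with observed values $X_{1},\ldots,X_{n}$. Let $v_{0}=2\tr\{(B\Sigma_{0})^{2}\}$, and let $z_{\alpha}$ be the upper $\alpha$ quantile of $\N(0,1)$.

\begin{theorem}
\label{Efficient}Consider a sequence of problems satisfying (\ref{Short}), with $n/(m\log^{2}m)\rightarrow\infty$ and $nm\delta^{2}$ bounded. The test that rejects when
\begin{equation*}
\sum_{t=1}^{n}X_{t}>z_{\alpha}\Big(\max\Big\{nv_{0},\sum_{t=1}^{n}X_{t}^{2}\Big\}\Big)^{1/2}
\end{equation*}
has size at most $\alpha+o(1)$, uniformly over $\F_{2}(\Sigma_{0})$. Its power at $\N(0,\Sigma_{1})$ differs by $o(1)$ from that of the Neyman-Pearson test of level $\alpha$ for $\N(0,\Sigma_{0})$.
\end{theorem}

\begin{proof}
Take any sequence of null distributions. Then $\E X=0$, $v_{0}\geq cm\delta^{2}$ and $|X|\leq C\delta m(1+|Y|^{2}/m)$. By Jensen's inequality, $\E\exp\{|Y|^{2}/(4m)\}\leq\sqrt{2}$. Therefore, for each $\varepsilon>0$,
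\begin{equation*}
v_{0}^{-1}\E[X^{2}1_{\{|X|>\varepsilon\sqrt{nv_{0}}\}}]\leq Cm\exp(-c\varepsilon\sqrt{n/m})\rightarrow0.
\end{equation*}
Put $v=\max\{v_{0},\E X^{2}\}$ and pass to a subsequence along which $\E X^{2}/v\rightarrow\sigma^{2}\leq1$. The Lindeberg condition just obtained shows that $\sum_{t}X_{t}/\sqrt{nv}$ converges in law to $\N(0,\sigma^{2})$. It also shows that $\max\{nv_{0},\sum_{t}X_{t}^{2}\}/(nv)\rightarrow1$ in probability. This proves the bound on the size.

The Neyman-Pearson test rejects for large values of $\sum_{t}X_{t}$. Under $\N(0,\Sigma_{0})$ we have $\E X^{2}=v_{0}$, so the two tests agree with probability tending to one. The Kullback-Leibler divergence between the two normal samples is bounded, by (\ref{Gauss}). The alternatives are thus contiguous, and the tests agree under them as well.
\end{proof}

\section{Distributions with prescribed normal margins\label{Sec4}}

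To prove lower bounds we need joint distributions that are close to each other although their margins are exactly those of two different normal distributions. They will be built from random signs. A hollow matrix $A$ is called a \emph{sign matrix} if $I+A=\E[\xi\xi^{T}]$ for some random $\xi\in\{-1,1\}^{m}$. We always take $\xi$ and $-\xi$ to have the same distribution, so that all moments of odd order vanish.

\begin{lemma}
\label{LemSign}Let $A$ be hollow. If $\Vert A\Vert\leq1/2$, then $A$ is a sign matrix. If $I+A\succeq0$, then $A/(C_{0}\log m)$ is a sign matrix, where $C_{0}$ is an absolute constant.
\end{lemma}

\begin{proof}
For the first claim we use the device of Krivine (1979). The matrix $S$ with entries $\sin(\pi A_{ij}/2)$ has norm at most $\sinh(\pi/4)<1$, by Schur's inequality. The signs of an $\N(0,I+S)$ vector have correlations $(2/\pi)\arcsin S_{ij}=A_{ij}$.

For the second claim we use the following known inequality (Nemirovski et al., 1999; Charikar and Wirth, 2004; Alon et al., 2006): for every hollow $B$ and every correlation matrix $\Gamma$,
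\begin{equation*}
\langle B,\Gamma\rangle\leq C_{0}\log m\max_{\xi\in\{-1,1\}^{m}}\xi^{T}B\xi.
\end{equation*}
It says that no hyperplane separates $A/(C_{0}\log m)$ from the convex hull of the matrices $\xi\xi^{T}-I$.
\end{proof}

\begin{theorem}
\label{Construct}Let $A$ be a sign matrix, let $\tau>0$ satisfy $I+\tau A\succeq0$, and put $\Lambda=\log(m/\varepsilon)$, where $0<\varepsilon<1/2$.

(a) There is $Q\in\F_{3}(I+\tau A)$ with
\begin{equation*}
\Vert Q-\N(0,I)\Vert_{1}\leq C\{\tau\Lambda+\tau^{2}\Lambda^{2}\Vert A\Vert+\varepsilon\}.
\end{equation*}

(b) There are $P\in\F_{3}(I)$ and $Q\in\F_{3}(I+\tau A)$ with
\begin{equation*}
h^{2}(P,Q)\leq C\{\tau^{2}\Lambda^{2}(1+\Vert A\Vert)+\varepsilon\}.
\end{equation*}
\end{theorem}

The proof is given in Section \ref{ApA} of the Appendix. The dimension enters these bounds only through $\Lambda$, and the Frobenius norm does not appear. Taking $\tau=C_{0}t\log m$ and $A=R/\tau$, we obtain the following from Lemma \ref{LemSign}.

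\begin{corollary}
\label{Cor}Let $R$ be hollow, with $R\succeq-tI$ and $\Vert R\Vert\leq b$, where $0<t\leq1$.

(a) Some $Q\in\F_{3}(I+R)$ satisfies $h^{2}(Q,\N(0,I))\leq C\{t(1+b)\Lambda^{3}+\varepsilon\}$.

(b) Some $P\in\F_{3}(I)$ and $Q\in\F_{3}(I+R)$ satisfy $h^{2}(P,Q)\leq C\{t(t+b)\Lambda^{4}+\varepsilon\}$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{Sharp}(a)]
We may assume that $\delta\log(m+1/\delta)\leq1/(2\kappa)$, since otherwise the bound is trivial. Apply Theorem \ref{Construct}(a) with $A=-\Delta/(2\delta)$, $\tau=2\kappa\delta$ and $\varepsilon=\delta$. Let $P$ be the distribution of $\kappa^{-1/2}X+Z$, where $X\sim Q$ and $Z\sim\N(0,\Sigma_{1}-\kappa^{-1}I)$ are independent. Then $P\in\F_{3}(\Sigma_{0})$ and $\Vert P-\N(0,\Sigma_{1})\Vert_{1}\leq C\delta\log(m+1/\delta)$. Now use (\ref{LeCam}).
\end{proof}

\section{Composite null hypothesis\label{Sec5}}

Let $\Theta_{0}$ be a non-empty closed convex subset of $\Sk$, for instance one defined by linear restrictions. We test
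\begin{equation*}
H_{0}:\Sigma\in\Theta_{0}\quad\text{versus}\quad H_{1}:\Sigma=\Sigma_{1},
\end{equation*}
where $\Sigma_{1}\in\Sk\setminus\Theta_{0}$ and the mean $\mu\in\mathbb{R}^{m}$ is unknown. Two sample sizes are of interest.
\begin{itemize}
\item $n_{k}$ is the least $n$ for which some $k$-valid test has power at least $1-\beta$ at $\N(\mu,\Sigma_{1})$, for all $\mu$. It is the sample size needed when the data are in fact normal but the test may not rely on this.
\item $N_{k}$ is the least $n$ for which some $k$-valid test has power at least $1-\beta$ throughout $\F_{k}(\mu,\Sigma_{1})$, for all $\mu$. It is the sample size needed to guarantee the power from the margins alone.
\end{itemize}
Clearly $n_{k}\leq N_{k}$, and both are non-increasing in $k$. For $k=m$ they equal the sample size in the full normal model. Define
\begin{align*}
d_{F}(\Delta)&=\Vert\Delta\Vert_{F}^{2},\\
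d_{V}(\Delta)&=\min_{R\text{ hollow}}\{\Vert\Delta-R\Vert_{F}^{2}+\lambda_{\max}(R)\},\\
d_{G}(\Delta)&=\sum_{i}\Delta_{ii}^{2}+\max_{i}\sum_{j\neq i}\Delta_{ij}^{2},
\end{align*}
where the subscripts stand for full, valid and guaranteed. Note that $\lambda_{\max}(R)\geq0$, because $\tr R=0$. Let $D_{F}$, $D_{V}$ and $D_{G}$ be the minima of these functions at $\Delta=\Sigma_{1}-\Sigma_{0}$ over $\Sigma_{0}\in\Theta_{0}$. Put $L_{V}=\log(m+1/D_{V})$ and $L_{G}=\log(m+1/D_{G})$.

\begin{theorem}
\label{Main}For $k=2$ and for $k=3$,
\begin{align}
\frac{c}{L_{V}^{3}D_{V}}&\leq n_{k}\leq C\Big(1+\frac{L_{V}}{D_{V}}\Big),\label{MV}\\
\frac{c}{L_{G}^{7}D_{G}}&\leq N_{k}\leq C\Big(1+\frac{\log m}{D_{G}}\Big).\label{MG}
\end{align}
For every $k\geq4$,
\begin{equation}
\frac{c}{D_{F}}\leq n_{k}\leq N_{k}\leq C\Big(1+\frac{1}{D_{F}}\Big).\label{MF}
\end{equation}
\end{theorem}

The proof, which also exhibits the tests, is in Section \ref{ApB} of the Appendix. The constants do not depend on $m$ or on the dimension of $\Theta_{0}$. Theorem \ref{Sharp}(b), applied to differences of observations, shows that the lower bound in (\ref{MV}) would be false without a logarithmic factor.

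\begin{remark}
The function $d_{V}$ has a spectral meaning. Let $\Delta$ be hollow, with eigenvalues $\lambda_{1}\geq\lambda_{2}\geq\cdots$ and singular values $\sigma_{1}\geq\sigma_{2}\geq\cdots$, and set both equal to zero for indices above $m$. Put $a_{n}=n\sum_{j\leq n}(\lambda_{j})_{+}^{2}$ and $b_{n}=n\sum_{j\leq n}\sigma_{j}^{2}$. Then
\begin{equation*}
\sqrt{a_{n}}\leq\sqrt{nd_{V}}+nd_{V},\qquad nd_{V}\leq b_{n}+2\sqrt{b_{n}}.
\end{equation*}
The first inequality follows from the Hoffman-Wielandt bound $\sum_{j}(\lambda_{j}-\lambda_{\max}(R))_{+}^{2}\leq\Vert\Delta-R\Vert_{F}^{2}$. For the second, take $R=(\Delta-\Delta_{n})^{0}$, where $\Delta_{n}$ retains the $n$ eigenvalues of largest modulus; then $\Vert R\Vert\leq2\sigma_{n+1}$ and $\Delta-R=\Delta_{n}^{0}$. So, up to logarithms, a valid test based on $n$ observations can use at most $n$ eigenvalues, whereas the full likelihood uses all $m$.
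\end{remark}

The next result gives pairwise likelihood an optimality property under its own assumptions. We return to the setting of Section \ref{Sec3}, without condition (\ref{Short}), and write $r_{i}^{2}=\sum_{j}\Delta_{ij}^{2}$. The lower bounds of Theorem \ref{Main} are proved with $\mu=0$, so they apply here, with $D_{G}=\max_{i}r_{i}^{2}$.

\begin{theorem}
\label{Pair}Let $w_{ij}=\omega_{i}+\omega_{j}$, where $\omega_{i}\geq0$ and $\sum_{i}\omega_{i}r_{i}>0$. With a suitable critical value, the pairwise likelihood ratio test is $2$-valid and has power at least $1-\beta$ throughout $\F_{2}(\Sigma_{1})$ whenever
\begin{equation*}
n\geq C\log m\,\Big(\frac{\sum_{i}\omega_{i}r_{i}}{\sum_{i}\omega_{i}r_{i}^{2}}\Big)^{2}.
\end{equation*}
\end{theorem}

\begin{proof}
The pairwise log-likelihood ratio of one observation is $\sum_{i}\omega_{i}U_{i}$, where $U_{i}$ is the sum of the bivariate log-likelihood ratios of the pairs containing $i$. Apart from a constant,
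\begin{equation*}
U_{i}=Y_{i}\sum_{j\neq i}b_{ij}Y_{j}-\sum_{j\neq i}a_{ij}(Y_{i}^{2}+Y_{j}^{2}),
\end{equation*}
where $b_{ij}$ and $2a_{ij}$ are the increments of $\rho/(1-\rho^{2})$ and $1/(1-\rho^{2})$ from $\rho=\Sigma_{0,ij}$ to $\rho=\Sigma_{1,ij}$. These correlations have modulus at most $1-1/\kappa$. Hence $|b_{ij}|\leq C|\Delta_{ij}|$ and $|a_{ij}|\leq C|\Delta_{ij}|(|\Sigma_{0,ij}|+|\Sigma_{1,ij}|)$, which gives $\sum_{j}|a_{ij}|\leq Cr_{i}$. By Lemma \ref{LemVar}, $U_{i}$ has standard deviation at most $Cr_{i}\sqrt{\log m}$ throughout both classes.

The mean of $U_{i}$ is constant on each class. The difference of the two means is a sum of symmetrized bivariate Kullback-Leibler divergences, and is at least $r_{i}^{2}/4$. Place the critical value midway between the two means of the statistic and apply Chebyshev's inequality.
\end{proof}

If $\omega$ is concentrated on a largest row, the bound is $C\log m/D_{G}$, so this test is always minimax up to logarithmic factors. For equal weights the bound is at most $Cm\log m/\Vert\Delta\Vert_{F}^{2}$. The ordinary pairwise likelihood is therefore minimax in the same sense whenever the average of the $r_{i}^{2}$ is comparable to their maximum, as in circulant and exchangeable models.

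\begin{remark}
Suppose that each coordinate of $Y$ is observed through a fixed transformation, possibly random, applied independently across coordinates. The margins of order $k$ of the observed vector are determined by those of $Y$, and the distances in (\ref{LeCam}) do not increase. Hence all our lower bounds hold for multivariate probit, ordinal, Poisson log-normal and Gaussian copula models whose latent covariance matrices are in $\Sk$.
\end{remark}

\section{Numerical Example\label{Sec6}}

For a hollow $\Delta\neq0$ we have
\begin{equation}
\min\Big\{\frac{\Vert\Delta\Vert_{F}^{2}}{4},\frac{\Vert\Delta\Vert_{F}^{2}}{2m|\lambda_{\min}(\Delta)|}\Big\}\leq d_{V}(\Delta)\leq\min\{\Vert\Delta\Vert_{F}^{2},\lambda_{\max}(\Delta)\}.\label{Two}
\end{equation}
The upper bound comes from $R=0$ and $R=\Delta$. For the lower bound, either $\Vert\Delta-R\Vert_{F}\geq\Vert\Delta\Vert_{F}/2$, or
\begin{equation*}
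\Vert\Delta\Vert_{F}^{2}/2\leq\langle\Delta,R\rangle=\langle\Delta-\lambda_{\min}(\Delta)I,R\rangle\leq m|\lambda_{\min}(\Delta)|\lambda_{\max}(R).
\end{equation*}

Xu and Reid (2011) and Mart\'{\i}n et al. (2016) consider the correlation matrix
\begin{equation*}
\begin{pmatrix}
1&\rho&2\rho&2\rho\\
\rho&1&2\rho&2\rho\\
2\rho&2\rho&1&\rho\\
2\rho&2\rho&\rho&1
\end{pmatrix}.
\end{equation*}
Let $\Sigma$ consist of $m/4$ such diagonal blocks, and test $\rho=\rho_{0}$ against $\rho=\rho_{0}+\gamma$, with both values in a fixed compact subset of $(-1/5,1/3)$. The eigenvalues of $\Delta$ are $5\gamma$, $-3\gamma$ and $-\gamma$, and $r_{i}^{2}=9\gamma^{2}$. As a second model, take $m/q$ uncorrelated groups of size $q\geq2$ with a common correlation within groups, and test the value $0$ against $\gamma$, where $|\gamma|\leq1/(2q)$. Theorem \ref{Main} and (\ref{Two}) give Table \ref{table1}. In the second model a valid test may need many more observations for a negative correlation than for a positive one, although the full likelihood makes no such distinction.

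\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Model&$n_{k}$ and $N_{k}$, $k\geq4$&$n_{2}$ and $n_{3}$&$N_{2}$ and $N_{3}$\\ \hline
Blocks of four&$(m\gamma^{2})^{-1}$&$(m\gamma^{2})^{-1}+|\gamma|^{-1}$&$\gamma^{-2}$\\
Groups, $\gamma>0$&$(mq\gamma^{2})^{-1}$&$(mq\gamma^{2})^{-1}+(q\gamma)^{-1}$&$(q\gamma^{2})^{-1}$\\
Groups, $\gamma<0$&$(mq\gamma^{2})^{-1}$&$(mq\gamma^{2})^{-1}+|\gamma|^{-1}$&$(q\gamma^{2})^{-1}$\\ \hline
\end{tabular}
\caption{Sample sizes, when they exceed one, up to constant and logarithmic factors.\label{table1}}
\end{table}

The mechanism can be seen directly for $q=2$. Let $Y_{i}=\xi_{i}|Z_{i}|$, where $Z\sim\N(0,I)$ is independent of the signs $\xi$. With probability $20/21$, the $m/2$ pairs of fair signs are independent of each other and each has correlation $1/20$. With probability $1/21$, they are independent of each other and each has correlation $-1$. The distribution of $Y$ is in $\F_{3}(I)$, so the null hypothesis holds.

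Take $m=2000$ and $n=10$. With probability $(20/21)^{10}=0.614$, no replication is of the second kind. In that case the standardized pairwise score, which is the sum of the $10{,}000$ products within pairs divided by $100$, has mean $10/\pi=3.18$ and variance almost one. By the normal approximation, the one-sided test of nominal level $0.05$ rejects with probability about $0.614\,\Phi(3.18-1.645)=0.58$. On these samples the empirical variance of the ten scores gives no warning.

\section{Conclusions\label{Sec7}}

We have determined, up to logarithmic factors, the sample size of covariance tests that assume only normal margins of a given order $k\geq2$. Bivariate margins allow information on the variances to be pooled over all coordinates. For the correlations they allow pooling over at most $n$ eigendirections if the data happen to be normal, and over one row in the worst case. Precision beyond these limits needs some further assumption. Margins of order four, including those of two distant pairs, are sufficient, and margins of order three are not.

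Some questions remain open. We do not know the best powers of the logarithms in Theorem \ref{Main}. The lower bound on the eigenvalues is essential to our construction, so infill asymptotics without a nugget effect are not covered. It would also be of interest to obtain similar results for margins that do not come from a latent normal vector, such as those of max-stable processes.

\section{Appendix\label{Sec8}}

\subsection{Proof of Theorem \ref{Construct}\label{ApA}}

Let $T^{2}=C_{1}\Lambda$, where $C_{1}$ is a large absolute constant. Let $\nu$ be $\N(0,1)$ conditioned on $[-T,T]$, and put
\begin{equation*}
s=120\tau T^{2},\qquad\zeta=2s^{2}(1+\Vert A\Vert)+\varepsilon.
\end{equation*}
If $s+\zeta>1/4$, the normal distributions themselves satisfy both claims for $C$ large. So assume $s+\zeta\leq1/4$.

\medskip\noindent\textit{Step 1: realizable functions.}
Consider bounded functions $F$ on the cube $[-T,T]^{m}$ that are sums of functions of at most three variables and satisfy $\int F\,d\nu^{m}=0$. Call $F$ \emph{realizable} if some probability measure on the cube has the same margins of order at most three as the signed measure $(1+F)\nu^{m}$. The set $\K$ of realizable functions is convex and contains every $F$ with $\sup|F|\leq1$. If $F_{j}\in a_{j}\K$, $\sum_{j}a_{j}<\infty$ and $\sum_{j}F_{j}$ converges uniformly, then mixing the realizing measures shows that $\sum_{j}F_{j}\in(\sum_{j}a_{j})\K$.

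Let $u,u_{1},u_{2},u_{3}$ denote functions bounded by one in modulus, with mean zero under $\nu$. For a hollow $B$ put
\begin{equation*}
\Psi(B,u)=\sum_{i<j}B_{ij}u(x_{i})u(x_{j}).
\end{equation*}
If $B$ is the sign matrix of $\xi$, draw the $x_{i}$ independently given $\xi$, with $\nu$-densities $1+\xi_{i}u$. The odd moments of $\xi$ vanish, so this distribution realizes $\Psi(B,u)$. By Lemma \ref{LemSign}, it follows that $\pm\Psi(B,u)\in2\Vert B\Vert\K$ for every hollow $B$. For $d\geq1$ we have $A^{\circ d}=A\circ(I+A)^{\circ(d-1)}$, whose norm is at most $\Vert A\Vert$. Hence
\begin{equation}
\Psi(A,u)\in\K,\qquad\pm\Psi(A^{\circ d},u)\in2\Vert A\Vert\K\quad(d\geq1).\label{A1}
\end{equation}

\medskip\noindent\textit{Step 2: terms in three variables.}
Let $p,q,r$ be non-negative integers, at most one of them zero, and put
\begin{equation*}
\Xi=\sum_{i,j,l\text{ distinct}}A_{ij}^{p}A_{il}^{q}A_{jl}^{r}\,u_{1}(x_{i})u_{2}(x_{j})u_{3}(x_{l}),
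\end{equation*}
where the sum is over ordered triples and a factor with exponent zero equals one. We claim that
\begin{equation}
\pm\Xi\in(27+18\Vert A\Vert)\K.\label{A2}
\end{equation}
Take independent symmetric sign vectors $\chi,\chi',\chi''$ with correlation matrices $(I+A)^{\circ p}$, $(I+A)^{\circ q}$ and $(I+A)^{\circ r}$. They are obtained as coordinatewise products of independent copies of the sign vector of $A$; for exponent zero, all coordinates equal one common fair sign. Give each index, independently and uniformly, one of three colours. According as $i$ has colour $1$, $2$ or $3$, set
\begin{equation*}
\xi_{i}=\chi_{i}\chi_{i}',\qquad\xi_{i}=\chi_{i}\chi_{i}''\qquad\text{or}\qquad\xi_{i}=\chi_{i}'\chi_{i}'',
\end{equation*}
and draw $x_{i}$, conditionally independently, with $\nu$-density $1+\xi_{i}u_{1}$, $1+\xi_{i}u_{2}$ or $1+\xi_{i}u_{3}$.

Given the colours, a moment of $\xi$ vanishes unless each of $\chi,\chi',\chi''$ occurs in it an even number of times. Among the moments of order one, two or three, this leaves the pairs of equal colour and the triples with three different colours. Averaging over the colours, we find that the distribution of $x$ realizes
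\begin{equation*}
\tfrac{1}{27}\Xi+\tfrac{1}{9}\{\Psi(A^{\circ(p+q)},u_{1})+\Psi(A^{\circ(p+r)},u_{2})+\Psi(A^{\circ(q+r)},u_{3})\}.
\end{equation*}
The three exponents are positive, so (\ref{A1}) gives (\ref{A2}) for $\Xi$. For $-\Xi$, change the sign of $u_{1}$.

\medskip\noindent\textit{Step 3: expansion of the normal margins.}
Let $H_{d}$ be the monic Hermite polynomials for $\N(0,1)$. For $S=\{i,j,l\}$, the density of the $S$-margin of $\N(0,I+\tau A)$ with respect to the standard normal distribution is given by the formula of Kibble (1945),
\begin{equation}
k_{S}=\sum_{p,q,r\geq0}\frac{\tau^{p+q+r}A_{ij}^{p}A_{il}^{q}A_{jl}^{r}}{p!\,q!\,r!}H_{p+q}(x_{i})H_{p+r}(x_{j})H_{q+r}(x_{l}).\label{A3}
\end{equation}
It follows by expanding the characteristic function and inverting term by term, which is allowed because $\tau<1/2$.

Since $H_{d}(x)=\E(x+\sqrt{-1}\,Z)^{d}$ with $Z\sim\N(0,1)$, we have $|H_{d}|\leq(T^{2}+d)^{d/2}$ on $[-T,T]$. If $\varphi$ is the standard normal density, then $H_{d}\varphi=-(H_{d-1}\varphi)'$, and so
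\begin{equation}
\Big|\int H_{d}\,d\nu\Big|\leq e^{-T^{2}/2}(T^{2}+d)^{d/2},\qquad d\geq1.\label{A4}
\end{equation}
Put $\bar{H}_{d}=H_{d}-\int H_{d}\,d\nu$ for $d\geq1$, and define
\begin{align*}
F_{d}={}&\frac{\tau^{d}}{d!}\sum_{i<j}A_{ij}^{d}\bar{H}_{d}(x_{i})\bar{H}_{d}(x_{j})\\
&+\frac{\tau^{d}}{6}\sum_{p,q,r}\frac{1}{p!\,q!\,r!}\sum_{i,j,l\text{ distinct}}A_{ij}^{p}A_{il}^{q}A_{jl}^{r}\bar{H}_{p+q}(x_{i})\bar{H}_{p+r}(x_{j})\bar{H}_{q+r}(x_{l}),
\end{align*}
where $p+q+r=d$ and at most one of $p,q,r$ is zero. In each term the product of the suprema of the polynomials is at most $8(T^{2}+d)^{d}$. Moreover,
\begin{equation}
\sum_{p+q+r=d}\frac{\tau^{d}(T^{2}+d)^{d}}{p!\,q!\,r!}=\frac{(3\tau)^{d}(T^{2}+d)^{d}}{d!}\leq(6e\tau T^{2})^{d}\leq(s/7)^{d}.\label{A5}
\end{equation}
Thus $F=\sum_{d\geq1}F_{d}$ converges uniformly. We have $F_{1}=\tau T^{2}\Psi(A,u)$ with $u(x)=x/T$. From (\ref{A1}), (\ref{A2}) and (\ref{A5}) we obtain
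\begin{equation}
F_{1}\in s\K,\qquad-F_{1}\in2s\Vert A\Vert\K,\qquad\pm F_{d}\in s^{d}(1+\Vert A\Vert)\K\quad(d\geq2).\label{A6}
\end{equation}

\medskip\noindent\textit{Step 4: exact correction of the truncation.}
Let $G$ be $\N(0,I+\tau A)$ conditioned on the cube. Under $\N(0,I+\tau A)$, given three coordinates $x_{S}\in[-T,T]^{3}$, each other coordinate has variance at most one and mean of modulus at most $6\tau T\leq T/2$. The conditional probability of leaving the cube is therefore at most $2me^{-T^{2}/8}$, and so is the unconditional one. By (\ref{A5}), $k_{S}\leq2$ on $[-T,T]^{3}$. It follows that the $\nu^{3}$-density of the $S$-margin of $G$ is uniformly within $Cme^{-T^{2}/8}$ of $k_{S}$.

The terms of $F$ that involve a variable outside $S$ integrate to zero. Hence the $S$-margin of $(1+F)\nu^{m}$ has density (\ref{A3}) with $\bar{H}_{d}$ in place of $H_{d}$ for $d\geq1$. By (\ref{A4}) and (\ref{A5}), this is uniformly within $Ce^{-T^{2}/2}$ of $k_{S}$.

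Consequently the margins of $G-(1+F)\nu^{m}$ of order at most three have densities $e_{S}$ with $|e_{S}|\leq Cme^{-T^{2}/8}$ and $e_{\emptyset}=0$. The sum of their Hoeffding components,
\begin{equation*}
F_{0}=\sum_{1\leq|S|\leq3}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}e_{S'},
\end{equation*}
is such that $F_{0}\nu^{m}$ has exactly these margins. For $C_{1}$ large, $\sup|F_{0}|\leq Cm^{4}e^{-T^{2}/8}\leq\varepsilon$, and both normal distributions give mass at least $1-\varepsilon$ to the cube. Put $F_{\ast}=F_{0}+\sum_{d\geq2}F_{d}$. Then $(1+F_{1}+F_{\ast})\nu^{m}$ has exactly the trivariate margins of $G$, and $F_{\ast}\in\zeta\K$ by (\ref{A6}).

\medskip\noindent\textit{Step 5: the mixtures.}
Let $\omega=1/\{4(1+\Vert A\Vert)\}$. By (\ref{A6}) and Step 4, there are probability measures $W_{+}$, $W_{-}$ and $W_{\ast}$ that realize $F_{1}/s$, $-2\omega F_{1}/s$ and $F_{\ast}/\zeta$. For (a), take
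\begin{equation*}
Q_{0}=sW_{+}+\zeta W_{\ast}+(1-s-\zeta)\nu^{m}.
\end{equation*}
It has the trivariate margins of $G$, and $\Vert Q_{0}-\nu^{m}\Vert_{1}\leq2(s+\zeta)$. For (b), take
\begin{align*}
P_{0}&=\omega W_{+}+\tfrac{1}{2}W_{-}+(\tfrac{1}{2}-\omega)\nu^{m},\\
Q_{0}&=(\omega+s)W_{+}+\tfrac{1}{2}W_{-}+\zeta W_{\ast}+(\tfrac{1}{2}-\omega-s-\zeta)\nu^{m}.
\end{align*}
These are probability measures with the trivariate margins of $\nu^{m}$ and of $G$, respectively. Their Hellinger divergence is at most that of the two vectors of mixing weights, so
\begin{equation*}
h^{2}(P_{0},Q_{0})\leq s^{2}/\omega+\zeta+4(s+\zeta)^{2}\leq C\zeta.
\end{equation*}
Finally, write $\N(0,I+\tau A)$ as a mixture of $G$ and a distribution outside the cube, and replace $G$ by $Q_{0}$. The result $Q$ belongs to $\F_{3}(I+\tau A)$ and satisfies $\Vert Q-Q_{0}\Vert_{1}\leq2\varepsilon$. In the same way, replacing $\nu^{m}$ by $P_{0}$ in $\N(0,I)$ gives $P\in\F_{3}(I)$ with $\Vert P-P_{0}\Vert_{1}\leq2\varepsilon$. Since also $\Vert\nu^{m}-\N(0,I)\Vert_{1}\leq2\varepsilon$, both claims follow from the triangle inequality.

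\subsection{Proof of Theorem \ref{Main}\label{ApB}}

In (\ref{MV}) and (\ref{MG}) it suffices to prove the upper bounds for $k=2$ and the lower bounds for $k=3$. For the upper bounds we use the differences $(y^{(2t-1)}-y^{(2t)})/\sqrt{2}$. They are independent, have a distribution in $\F_{k}(\Sigma)$, and are normal if the data are. So we may assume $\mu=0$, at the cost of a factor two. For the lower bounds we take $\mu=0$ and use the fact that, by (\ref{LeCam}), separating $P$ from $Q$ requires $n\geq c/h^{2}(P,Q)$.

\medskip\noindent\textit{Proof of (\ref{MF}).}
Let $\Sigma_{\ast}\in\Theta_{0}$ attain $D_{F}$, and put $B=\Sigma_{1}-\Sigma_{\ast}$. By convexity, $\langle B,\Sigma_{1}-\Sigma_{0}\rangle\geq D_{F}$ for all $\Sigma_{0}\in\Theta_{0}$. The variance of $Y^{T}BY$ involves only margins of order four, so it is at most $2\kappa^{2}D_{F}$ under both hypotheses. Chebyshev's inequality for the sample mean of $Y^{T}BY$ gives the upper bound. The lower bound follows from (\ref{Gauss}).

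\medskip\noindent\textit{Upper bound in (\ref{MV}).}
Write $D=D_{V}$, let $(\Sigma_{\ast},R)$ attain it, and put $B=2(\Sigma_{1}-\Sigma_{\ast}-R)$. The subgradients of $\lambda_{\max}$ at $R$ are the matrices $W\succeq0$ with $\tr W=1$ and $\langle W,R\rangle=\lambda_{\max}(R)$. Optimality in $R$ provides such a $W$ with $W^{0}=B^{0}$. Optimality in $\Sigma_{\ast}$ gives $\langle B,\Sigma_{0}\rangle\leq\langle B,\Sigma_{\ast}\rangle$ for all $\Sigma_{0}\in\Theta_{0}$. Moreover,
\begin{equation*}
\langle B,\Sigma_{1}-\Sigma_{\ast}\rangle=\tfrac{1}{2}\Vert B\Vert_{F}^{2}+\lambda_{\max}(R)\geq D,\qquad\Vert B\Vert_{F}^{2}\leq4D.
\end{equation*}
If $D>1$, divide $B$ and $W$ by $D$ and then replace $D$ by one. So we may assume that $D\leq1$ and $\tr W\leq1$, with the same inequalities.

We use a product of bets in the sense of Waudby-Smith and Ramdas (2024). Let
\begin{equation*}
g(Y)=\max\{\tfrac{1}{2},\ 1+u(Y^{T}BY-\langle B,\Sigma_{\ast}\rangle)\},\qquad u=\frac{1}{C_{2}L_{V}},\qquad x=uD,
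\end{equation*}
with $C_{2}$ large. Fix $\Sigma_{0}\in\Theta_{0}$ and a distribution in $\F_{2}(\Sigma_{0})$. The variable $X=Y^{T}BY-\langle B,\Sigma_{0}\rangle$ has mean zero, and $g\leq\max\{\frac{1}{2},1+uX\}$. Since $Y^{T}WY\geq0$ and $\langle W,\Sigma_{0}\rangle\leq\kappa$,
\begin{equation*}
X\geq-\kappa-V+U,\qquad V=\sum_{i}W_{ii}Y_{i}^{2},\qquad U=\sum_{i}B_{ii}(Y_{i}^{2}-\Sigma_{0,ii}).
\end{equation*}
For $u\kappa\leq1/8$ this gives $(-\frac{1}{2}-uX)_{+}\leq(uV-\frac{1}{8})_{+}+u^{2}U^{2}$. By Jensen's inequality, $\E(uV-\frac{1}{8})_{+}\leq\max_{i}\E(uY_{i}^{2}-\frac{1}{8})_{+}\leq Ce^{-c/u}$. By Lemma \ref{LemVar}, $\E U^{2}\leq8\kappa^{2}D$. As $D\geq e^{-L_{V}}$, a large $C_{2}$ yields
\begin{equation*}
\E g\leq1+Ce^{-c/u}+8\kappa^{2}u^{2}D\leq1+x/4.
\end{equation*}
By Markov's inequality, the test that rejects when $\prod_{t=1}^{n}g(y^{(t)})\geq\alpha^{-1}(1+x/4)^{n}$ is $2$-valid.

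Under $\N(0,\Sigma_{1})$ we have $a=\E g\geq1+x$ and $\Var(g)\leq8\kappa^{2}u^{2}D\leq x/8$. From $g\geq1/2$ and the identity
\begin{equation*}
\frac{1}{g}=\frac{1}{a}-\frac{g-a}{a^{2}}+\frac{(g-a)^{2}}{a^{2}g}
\end{equation*}
we get $\E(1/g)\leq(1+x/4)/(1+x)$. The probability of accepting is thus at most
\begin{equation*}
\alpha^{-1}\Big\{\frac{(1+x/4)^{2}}{1+x}\Big\}^{n}\leq\alpha^{-1}e^{-nx/5},
\end{equation*}
which is at most $\beta$ for $n\geq C/x$.

\medskip\noindent\textit{Lower bound in (\ref{MV}).}
We may assume that $D=D_{V}$ is below a small constant. With $(\Sigma_{\ast},R)$ as above, put $\Sigma'=\Sigma_{\ast}+R$ and $a=1/(2\kappa)$. Since $\Vert\Sigma'-\Sigma_{1}\Vert_{F}^{2}\leq D$, we have $\Sigma'\succeq aI$ and $\Vert R\Vert\leq C$. Also $-R/a\succeq-(D/a)I$. Corollary \ref{Cor}(a), with $\varepsilon=D$, gives $Q\in\F_{3}(I-R/a)$ such that $h^{2}(Q,\N(0,I))\leq CDL_{V}^{3}$.

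Let $P$ be the distribution of $\sqrt{a}X+Z$, where $X\sim Q$ and $Z\sim\N(0,\Sigma'-aI)$ are independent. Then $P\in\F_{3}(\Sigma_{\ast})$ and $h^{2}(P,\N(0,\Sigma'))\leq CDL_{V}^{3}$. By (\ref{Gauss}) and the triangle inequality, $h^{2}(P,\N(0,\Sigma_{1}))\leq CDL_{V}^{3}$, as required.

\medskip\noindent\textit{Upper bound in (\ref{MG}).}
The function $\sqrt{d_{G}}$ is a norm on the space of all square matrices, and $\Sigma_{1}$ is at distance $\sqrt{D_{G}}$ from the convex set $\Theta_{0}$. We separate them by a linear functional of dual norm one. This gives vectors $b,a_{1},\ldots,a_{m}\in\mathbb{R}^{m}$, with $|b|\leq1$ and $\sum_{i}|a_{i}|\leq1$, such that the mean of
\begin{equation*}
X=\sum_{i}b_{i}Y_{i}^{2}+\sum_{i}Y_{i}\,a_{i}^{T}Y
\end{equation*}
under $\Sigma_{1}$ exceeds its mean under every $\Sigma_{0}\in\Theta_{0}$ by at least $\sqrt{D_{G}}$. By Lemma \ref{LemVar} and the triangle inequality, $\Var(X)\leq C\log m$ under all these distributions. Chebyshev's inequality gives the bound.

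\medskip\noindent\textit{Lower bound in (\ref{MG}).}
Write $D=D_{G}$ and $L=L_{G}$, let $\Sigma_{0}$ attain $D$, and put $\Delta=\Sigma_{1}-\Sigma_{0}$. We may assume that $DL^{7}$ is below a small constant. We decompose the two matrices simultaneously, as in the reverse tests of Matsumoto (2013). Let $\lambda_{1},\ldots,\lambda_{m}$ be the eigenvalues of $\Sigma_{0}^{-1/2}\Delta\Sigma_{0}^{-1/2}$, and let $v_{1},\ldots,v_{m}$ be the images under $\Sigma_{0}^{1/2}$ of corresponding orthonormal eigenvectors. Then
\begin{equation*}
\Sigma_{0}=\sum_{l}v_{l}v_{l}^{T},\qquad\Sigma_{1}=\sum_{l}(1+\lambda_{l})v_{l}v_{l}^{T},\qquad\kappa^{-2}\leq1+\lambda_{l}\leq\kappa^{2},
\end{equation*}
and for each coordinate $i$,
\begin{equation}
\sum_{l}\lambda_{l}^{2}v_{li}^{2}=(\Delta\Sigma_{0}^{-1}\Delta)_{ii}\leq\kappa\sum_{j}\Delta_{ij}^{2}\leq\kappa D.\label{B1}
\end{equation}

Divide the non-zero $\lambda_{l}$ into groups according to sign and level. The levels are $\sigma=2^{j}\sqrt{D}$, $j\geq0$. The lowest level contains the values with $|\lambda_{l}|\leq\sqrt{D}$, and each higher level those with $\sigma/2<|\lambda_{l}|\leq\sigma$. The number of non-empty groups is $J\leq CL$. For a group of level $\sigma$ put $M=\sum|\lambda_{l}|v_{l}v_{l}^{T}$, the sum being over the group. Then $0\preceq M\preceq\kappa\sigma I$ and
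\begin{equation*}
\max_{i}M_{ii}\leq t:=2\kappa D/\sigma.
\end{equation*}
For the lowest level this follows from $M\preceq\kappa\sqrt{D}I$, and for the others from (\ref{B1}). Hence
\begin{equation*}
M^{0}\succeq-tI,\qquad\Vert M^{0}\Vert\leq\kappa\sigma,\qquad t(t+\kappa\sigma)\leq CD.
\end{equation*}
Put $a=1/(2\kappa^{3}J)$, so that $t/a\leq CL\sqrt{D}\leq1$. Corollary \ref{Cor}(b), with $R=M^{0}/a$ and $\varepsilon=D$, gives for each group distributions
\begin{equation*}
P_{M}\in\F_{3}(I),\qquad Q_{M}\in\F_{3}(I+M^{0}/a),\qquad h^{2}(P_{M},Q_{M})\leq CJ^{2}L^{4}D.
\end{equation*}

Now define
\begin{equation*}
\Gamma_{0}=\Sigma_{0}-\sum_{\text{negative groups}}M^{0},\qquad\Gamma_{1}=\Sigma_{1}-\sum_{\text{positive groups}}M^{0}.
\end{equation*}
Since $M^{0}\preceq M$, both matrices dominate $\sum_{l}\min\{1,1+\lambda_{l}\}v_{l}v_{l}^{T}\succeq\kappa^{-3}I$. Their difference is $\Delta-\Delta^{0}$, whose squared Frobenius norm is at most $D$. For $j\in\{0,1\}$, let $P_{j}$ be the distribution of
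\begin{equation*}
Z+\sqrt{a}\sum_{\text{groups}}X_{M},\qquad Z\sim\N(0,\Gamma_{j}-aJI),
\end{equation*}
where all terms are independent. For $j=0$ we take $X_{M}\sim Q_{M}$ in the negative groups and $X_{M}\sim P_{M}$ in the positive ones. For $j=1$ we do the opposite. Then $P_{j}\in\F_{3}(\Sigma_{j})$. By (\ref{Gauss}) and the subadditivity of $h^{2}$,
\begin{equation*}
h^{2}(P_{0},P_{1})\leq CD+CJ^{3}L^{4}D\leq CL^{7}D,
\end{equation*}
and the lower bound follows.

\end{document}
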